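# Sharp Limits on Relative Performance in Robust Intervention Targeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker who rolls out an intervention from published evidence does not know which candidates will benefit most. What fraction of the full-information benchmark can she guarantee? We study this question for the uncertainty set of Gupta, Han, Kim and Paek (2020) with sup-norm residuals. Two numbers matter: the normalized heterogeneity $t$ explained by the reported covariates, and the normalized range $h$ of the residual. For ellipsoidal norms and $0<t\le 1$, we prove that the best guarantee valid for all candidate populations, allowing lotteries, is exactly $\min\{1/(1+t+h),\,(1-t)/(1-t+h)\}$. A modified covariate-matching regularizer attains this value, and a deterministic cohort of $K$ patients attains a $1-1/K$ share of it. When $h=0$, reward scoring and max-min targeting each lose twice as much as necessary in the worst case. Their guarantees vanish as $t\to1$, whereas the optimal one stays at least $1/2$. When $h=0$ and treatment may be harmful, one can still secure half of the best safe targeting in hindsight, and no more. The geometry is essential: at $t=1$ and $h=0$, only ellipsoidal norms permit $1/2$, and every polyhedral norm on $G$ description functions permits exactly $1/(G+1)$.

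*Key words*: robust optimization, intervention targeting, relative regret, covariate matching

## 1. Introduction

Hospitals and public agencies often adopt an intervention because a published study found it effective on average. Capacity is limited, so they must choose whom to treat, usually with nothing more than the study's confidence interval and its table of baseline characteristics. A natural way to judge that choice is to compare it with the one they would have made had they known how the effect varies across patients.

Gupta et al. (2020), henceforth GHKP, formalize this problem. They bound the relative performance of scoring rules and propose a robust model that maximizes worst-case effectiveness. Their case study also compares the robust model with the full-information benchmark, but their guarantee for that model concerns absolute effectiveness only. This leaves open how much of the benchmark the robust model secures, and how much any method could secure from the same evidence.

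We answer both questions within their model. Our contributions are as follows.

1. We prove a limit on the relative performance of every targeting method, including randomized ones (Theorem 1). We also find the exact worst-case ratios of reward scoring and of the robust model when treatment is benign. The two ratios coincide (Proposition 1).
2. For benign treatments and ellipsoidal norms, which include $\chi^2$, mean and Mahalanobis matching, we show that the limit is attained (Theorem 2). The robust model subtracts an imbalance penalty from total reward. The optimal rule subtracts a squared penalty from squared total reward, with a particular coefficient.
3. For potentially harmful treatments with an ellipsoidal norm and no residual, we show that the optimal guarantee against safe targetings is $1/2$. The robust model has no positive guarantee of this kind (Theorem 3).
4. We show that the choice of norm determines how far scoring can be improved (Theorem 4). Without residuals, ellipsoidal norms allow its worst-case loss to be halved in every dimension. Under the $\ell_1$ and $\ell_\infty$ norms, at most a $1/G$ share of that loss can be recovered.

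Throughout, optimality refers to the worst case over candidate populations. We do not claim that our rule is best on each individual population.

### 1.1. Connections to Existing Literature

Our criterion is relative regret (Kouvelis and Yu 1997, Averbakh 2005). Most work on regret asks how to optimize a given instance. The midpoint scenario gives a 2-approximation of absolute regret for interval and symmetric uncertainty sets (Kasperski and Zieliński 2006, Conde 2012), and Mastin et al. (2014) study randomized solutions. For ellipsoids, Chassein and Goerigk (2016) prove NP-hardness and Hauser et al. (2013) study conic formulations for portfolio selection. Gancarova and Todd (2011) bound the loss from optimizing a perturbed linear objective. We instead determine the ratio achievable on all instances, and attain it without solving a regret problem.

In treatment choice, Manski (2009) shows that regret criteria favor diversification. Casacuberta and Hardt (2026) obtain near-optimal allocations from coarse estimates of group-level effects. No such estimates are available in our setting.

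Our methods have several antecedents. Maximizing a product to approximate many objectives at once underlies Nash bargaining (Nash 1950) and D-optimal design (Kiefer and Wolfowitz 1960). At the endpoint $t=1$, $h=0$, the achievability of $1/2$ also follows from the theory of the second-order cone barrier, whose parameter is 2. The contrast with polyhedra parallels the lower bound on their barrier parameter (Nesterov and Nemirovskii 1994). For $t<1$ the Nash product is not optimal (Remark 1), and the sharp constant rests on a different inequality (Lemma EC.1). Our exchange argument is in the spirit of Madan et al. (2019). Theorem 4 uses the trace bound of Fan and Hoffman (1954), a rescaling idea going back to Benzécri (1960), and a theorem of Jerónimo-Castro and McAllister (2013).

## 2. Model Setup

### 2.1. Candidates and Evidence

There are $C$ candidates and a budget $K<C$. Patient $c$ has covariates $\mathbf x_c$ and a known reward $r_c>0$. The feasible targetings form the set $\mathcal Z=\{\mathbf z\in\{0,1\}^C:\sum_c z_c\le K\}$. A *lottery* is a distribution over $\mathcal Z$, which we identify with its mean $\mathbf p\in\operatorname{conv}\mathcal Z$.

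The study reports an interval $[\underline I,\overline I]$ for its average effect, and the means $\boldsymbol\mu\in\mathbb R^G$ of description functions $\boldsymbol\phi$. We use uncertainty set (11) of GHKP, with sup-norms on the residual and link terms as in their Corollary 2. It allows exactly the conditional average effects

$$\delta_c=I+\boldsymbol\beta\cdot(\boldsymbol\phi(\mathbf x_c)-\boldsymbol\mu)+\epsilon(\mathbf x_c),\qquad I\in[\underline I,\overline I],\quad \|\boldsymbol\beta\|\le\Gamma_1,\quad|\epsilon(\mathbf x_c)|\le\eta,$$

where $\eta=\Gamma_2+\kappa$ in their notation. We assume $\Gamma_1>0$ and $\underline I>\eta$. We call the norm *ellipsoidal* if $\|\boldsymbol\beta\|^2=\boldsymbol\beta^\top\boldsymbol\Sigma\boldsymbol\beta$ for a positive definite $\boldsymbol\Sigma$.

Let $\|\cdot\|_*$ be the dual norm, and let $R>0$ bound $\|\boldsymbol\phi(\mathbf x_c)-\boldsymbol\mu\|_*$ over the candidates. Define

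$$\mathbf u_c=\frac{\boldsymbol\phi(\mathbf x_c)-\boldsymbol\mu}{R},\qquad t=\frac{\Gamma_1R}{\underline I-\eta},\qquad h=\frac{2\eta}{\underline I-\eta}.$$

Thus $t$ is $R$ times GHKP's adjusted coefficient of variation. Dividing an effect vector by $I-\eta$ puts it in the form

$$\delta_c=1+t\,\boldsymbol\gamma\cdot\mathbf u_c+\xi(\mathbf x_c),\qquad\|\boldsymbol\gamma\|\le1,\quad0\le\xi(\mathbf x_c)\le h. \tag{1}$$

Conversely, every vector of the form (1) arises from $I=\underline I$. Relative performance is invariant to scaling, so we work with the set $\mathcal U$ defined by (1). If $t\le1$, treatment is *benign*: no member of $\mathcal U$ has a negative entry.

### 2.2. Relative Performance

Let $V(\mathbf p,\boldsymbol\delta)=\sum_cp_cr_c\delta_c$. The full-information benchmark is $\mathrm{OPT}(\boldsymbol\delta)=\max_{\mathbf z\in\mathcal Z}V(\mathbf z,\boldsymbol\delta)$.

**Definition 1.** A lottery $\mathbf p$ *guarantees* $\alpha\in[0,1]$ if $V(\mathbf p,\boldsymbol\delta)\ge\alpha\,\mathrm{OPT}(\boldsymbol\delta)$ for all $\boldsymbol\delta\in\mathcal U$. For a given norm, $A(t,h)$ is the largest $\alpha$ such that every instance with $\|\mathbf u_c\|_*\le1$ for all $c$ admits a lottery guaranteeing $\alpha$.

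We summarize a lottery by its total reward and its imbalance,

$$T(\mathbf p)=\sum_cp_cr_c,\qquad\mathbf b(\mathbf p)=\sum_cp_cr_c\mathbf u_c.$$

Reward scoring maximizes $T$ over $\mathcal Z$. The robust model of GHKP maximizes $T-t\|\mathbf b\|_*$, which equals $\min_{\boldsymbol\delta\in\mathcal U}V$.

## 3. Limits on Targeting

### 3.1. Performance of Scoring and Robust Targeting

For $t\le1$, let

$$\rho=\frac{1-t}{1+t+h}$$

be the ratio of the smallest possible effect to the largest. This is GHKP's degree of correspondence for reward scoring.

**Proposition 1 (Worst-Case Ratios of Existing Methods).** *Fix any norm, any $K$, $0<t<1$ and $h\ge0$.*

*(a) Reward scoring and the robust model each guarantee $\rho$ on every instance. Neither guarantees a larger constant on every instance.*

*(b) Let $h=0$, and break ties in the robust model by larger $T$. There is an instance on which no value of its penalty parameter guarantees more than $\sqrt\rho$.*

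The statement about scoring is the worst case over rewards of GHKP's Theorem 1. The two methods fail in opposite ways. Scoring concentrates on high-reward patients who may respond poorly, while the robust model avoids them even though they may respond very well.

### 3.2. A Limit for All Methods

For $0<t\le1$, define

$$\alpha^*(t,h)=\min\left\{\frac1{1+t+h},\ \frac{1-t}{1-t+h}\right\}, \tag{2}$$

where the second term is read as 1 when $h=0$. The minimum is attained by the first term exactly when $t+h\le1$.

**Theorem 1 (Impossibility).** *For every norm and every $h\ge0$, we have $A(t,h)\le\alpha^*(t,h)$ if $0<t\le1$, and $A(t,h)=0$ if $t>1$. These bounds hold for each fixed $K$, even with unit rewards.*

The two terms in (2) reflect different obstacles. In the first, the policymaker does not know the direction of the explained heterogeneity. In the second, that heterogeneity works against every candidate, so the residual accounts for much of the remaining benefit.

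## 4. Attaining the Limit

### 4.1. A Squared Matching Penalty

We replace the robust objective by

$$Q(\mathbf p)=T(\mathbf p)^2-t\,\|\mathbf b(\mathbf p)\|_*^2. \tag{3}$$

Ties in (3), and in (4) below, are broken by larger $T$. A cohort of exactly $K$ patients is *exchange-optimal* if no swap of one member for one non-member improves it in this order.

**Theorem 2 (Optimal Targeting with Benign Treatment).** *Let the norm be ellipsoidal, $0<t\le1$ and $h\ge0$.*

*(a) Every maximizer of $Q$ over $\operatorname{conv}\mathcal Z$ guarantees $\alpha^*(t,h)$. Hence $A(t,h)=\alpha^*(t,h)$ for every $G$. The guarantee persists if $\mathcal Z$ is replaced, for both policymaker and benchmark, by any nonempty subset of $\{0,1\}^C$.*

*(b) Under the budget constraint alone, every exchange-optimal cohort guarantees $(1-1/K)\,\alpha^*(t,h)$.*

*(c) If $h=0$ and $K$ is odd, there is an instance on which no deterministic targeting guarantees more than $(1-t/K)\,\alpha^*(t,0)$. In this case (b) is exact at $t=1$.*

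When $h=0$, we have $\alpha^*=(1+\rho)/2$. The unavoidable loss is therefore exactly half the worst-case loss of either existing method.

Maximizing $Q$ amounts to maximizing $\tau$ subject to $\sqrt{\tau^2+t\|\mathbf b\|_*^2}\le T$. Under the budget constraint this is a second-order cone program for lotteries, and a mixed-binary one for cohorts, as in GHKP. It requires no parameter beyond their adjusted coefficient of variation and the observable radius $R$.

**Remark 1 (The Coefficient Is Forced).** When $h=0$, no objective $T^2-c\|\mathbf b\|_*^2$ with $c\in(0,1]$ and $c\ne t$ attains $\alpha^*$ on every instance. For $t<1$, this excludes the product of worst-case and best-case effectiveness, which corresponds to $c=t^2$.

The new rule also retains much of what the two existing methods optimize.

**Corollary 1 (Nominal and Worst-Case Effectiveness).** *For $t<1$, the lottery in Theorem 2(a) achieves at least $(1+\sqrt{1-t})/2$ of the largest feasible value of $T$. It simultaneously achieves the same fraction of the largest feasible value of $T-t\|\mathbf b\|_*$.*

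### 4.2. Potentially Harmful Treatment

When $t>1$, Theorem 1 rules out any positive guarantee, because the benchmark may use cohorts that would have been harmful under another effect vector. We therefore compare against the choices open to a policymaker committed to avoiding harm. Call a lottery *safe* if $V(\mathbf p,\boldsymbol\delta)\ge0$ for all $\boldsymbol\delta\in\mathcal U$, or equivalently if $t\|\mathbf b\|_*\le T$.

**Theorem 3 (Half of the Best Safe Targeting).** *Let the norm be ellipsoidal, $h=0$ and $t\ge1$. Let $\mathcal S$ be either the set of safe lotteries or the set of lotteries over safe targetings. Every maximizer $\mathbf p$ over $\mathcal S$ of*

$$\big(T-t\|\mathbf b\|_*\big)\big(T+t\|\mathbf b\|_*\big) \tag{4}$$

*satisfies*

$$V(\mathbf p,\boldsymbol\delta)\ge\tfrac12\max_{\mathbf p'\in\mathcal S}V(\mathbf p',\boldsymbol\delta)\qquad\text{for all }\boldsymbol\delta\in\mathcal U.$$

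*For each $K$, no method achieves a larger constant on every instance, and the robust model achieves no positive constant.*

The assumption $h=0$ cannot be dropped, since $\alpha^*(1,h)=0$ for every $h>0$.

### 4.3. The Role of the Norm

GHKP allow any norm, and note that the $\ell_1$ and $\ell_\infty$ norms yield mixed-binary linear programs. For relative performance, these norms behave very differently from ellipsoidal ones.

**Theorem 4 (General Norms).** *Let $h=0$ and $0<t\le1$.*

*(a) For every norm on $\mathbb R^G$,*

$$\rho+\frac{1-\rho}{G+1}\ \le\ A(t,0)\ \le\ \rho+\frac{1-\rho}2.$$

*(b) For the $\ell_1$ and $\ell_\infty$ norms, $A(t,0)\le\rho+(1-\rho)/G$.*

*(c) For every polyhedral norm, $A(1,0)=1/(G+1)$.*

*(d) $A(1,0)=1/2$ if and only if the norm is ellipsoidal.*

Thus, with many description functions and separate bounds on their coefficients, no method improves appreciably on the worst-case ratio of reward scoring.

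### 4.4. Case Study: Size of the Guarantees

GHKP's Robust-2 specification uses $\chi^2$ matching on two strata with study shares 0.48 and 0.52, an adjusted coefficient of variation of 0.55, and $K=200$. This gives $R\approx1.04$ and $t\approx0.572$. With $h=0$, we obtain the following guarantees.

| Method | Guaranteed share of the benchmark |
|---|---|
| Reward scoring | 27.2% |
| Robust model | 27.2% |
| Exchange-optimal cohort for (3) | 63.3% |
| Optimal lottery for (3), and the limit for all methods | 63.6% |

These are worst-case figures over all populations with this radius, not measurements on hospital data. By Corollary 1, the lottery also retains over 82% of both the nominal and the robust optimum.

## 5. Conclusion

For benign treatments and ellipsoidal norms, we determined the fraction of the full-information benchmark that published evidence can secure in the GHKP model. A small change to the matching penalty attains it. Two narrow gaps remain for $t<1$: the exact constant for deterministic cohorts of fixed size, and the exact constant for the $\ell_1$ and $\ell_\infty$ norms.

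## EC.1. Proofs

We drop boldface. A *group* $(r,u)$ consists of $K$ identical patients with reward $r$ and normalized description $u$. Different groups differ in an unreported covariate, so $\xi$ may be chosen separately on each. Fix $u^\circ,\gamma^\circ$ with $\|u^\circ\|_*=\|\gamma^\circ\|=\gamma^\circ\cdot u^\circ=1$.

Several proofs use the following *averaging principle*. Suppose that $\delta^i\in\mathcal U$, weights $\pi_i\ge0$ and numbers $m,M>0$ satisfy

$$\sum_i\pi_ir_c\delta^i_c\le m\ \text{ for all }c,\qquad\sum_i\pi_i\mathrm{OPT}(\delta^i)\ge KM.$$

Then $\sum_i\pi_iV(p,\delta^i)\le Km$ for every lottery, so none guarantees more than $m/M$.

**Proof of Proposition 1.** (a) Let $T_{\max}$ be the sum of the $K$ largest rewards. Then $\mathrm{OPT}\le(1+t+h)T_{\max}$. The worst-case effectiveness of reward scoring is at least $(1-t)T_{\max}$, and that of the robust solution is no smaller. Both therefore guarantee $\rho$.

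For tightness of scoring, take groups $(1+\varepsilon,-u^\circ)$ and $(1,u^\circ)$. Scoring selects the first. With $\gamma=\gamma^\circ$, and $\xi$ equal to $0$ on the first group and $h$ on the second, its ratio is at most $(1+\varepsilon)\rho$.

For the robust model, take groups $(1,0)$ and $(\bar r,u^\circ)$ with $1<\bar r<1/(1-t)$. Selecting $n_0$ and $n_1$ patients from them has objective $n_0+n_1\bar r(1-t)$, so the model selects the first group. The same scenario gives ratio $1/(\bar r(1+t+h))$, which tends to $\rho$ as $\bar r\uparrow1/(1-t)$.

(b) Use the last instance with $\bar r=(1-t^2)^{-1/2}$. For any penalty parameter the objective is linear in $(n_0,n_1)$, so with the stated tie-breaking the model selects one whole group. The first has ratio $1/(\bar r(1+t))=\sqrt\rho$ under $\gamma^\circ$. The second has ratio $\bar r(1-t)=\sqrt\rho$ under $-\gamma^\circ$. □

**Proof of Theorem 1.** Let $t\le1$. Take $n$ groups $(1,u^\circ)$ and $n$ groups $(1,-u^\circ)$. To each group associate the scenario in which $\gamma=\pm\gamma^\circ$ has that group's sign, $\xi=h$ on that group, and $\xi=0$ elsewhere. Each scenario has $\mathrm{OPT}=K(1+t+h)$. Under uniform weights, each patient's average effect is $1+h/(2n)$. Averaging and letting $n\to\infty$ gives $A\le1/(1+t+h)$.

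For $h>0$, take instead $n$ groups $(1,-u^\circ)$. Fix $\gamma=\gamma^\circ$, and let $\xi=h$ on one uniformly chosen group and $0$ elsewhere. Now $\mathrm{OPT}=K(1-t+h)$, and each average effect is $1-t+h/n$. This gives the second term in (2).

If $t>1$, let every patient have $r=1$ and $u=u^\circ$. The common effect may be $1-t<0$, so any lottery with a guarantee has $p=0$. The effect may also be $1+t>0$, so that guarantee is zero. □

For an ellipsoidal norm, the substitution $\gamma\mapsto\Sigma^{1/2}\gamma$, $u\mapsto\Sigma^{-1/2}u$ preserves $\gamma\cdot u$ and turns both norms into the Euclidean norm $|\cdot|$. We use these coordinates until the proof of Theorem 4.

**Lemma EC.1 (Three-Vector Inequality).** *If $0<t\le1$, $h\ge0$ and $|\gamma|,|u|,|w|\le1$, then*

$$\alpha^*(t,h)\,(1+h+t\gamma\cdot u)\,(1-t|w|^2)\ \le\ (1+t\gamma\cdot w)(1-t\,w\cdot u).$$

*Proof.* Let $P$ denote the right side, and put $D=1-t|w|^2$ and $Y=1-\gamma\cdot u$. All three are nonnegative. We first prove

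$$(2-tY)D\le2P. \tag{EC.1}$$

Expanding gives $2P-(2-tY)D=t\,[(1-t)E_0+tE_1]$, where

$$E_0=Y+2(\gamma-u)\cdot w+2|w|^2,\qquad E_1=E_0-2(\gamma\cdot w)(w\cdot u)-Y|w|^2.$$

The first quantity is nonnegative because

$$2E_0=|\gamma-u+2w|^2+(1-|\gamma|^2)+(1-|u|^2).$$

The second can be written as $E_1=m-u\cdot v$, with

$$m=1+2\gamma\cdot w+|w|^2\ge(1-|w|)^2,\qquad v=(1-|w|^2)\gamma+2(1+\gamma\cdot w)w.$$

Write $g=\gamma\cdot w$ and $s=|w|^2$. Then $m=(1+g)+(g+s)$ and $|v|^2=(1-s)^2|\gamma|^2+4(1+g)(g+s)$. Therefore

$$m^2-|v|^2=(1-s)^2(1-|\gamma|^2)\ge0.$$

It follows that $E_1\ge m-|v|\ge0$, which proves (EC.1).

We also have

$$P\ge(1-t|w|)^2=(1-t)D+t(1-|w|)^2\ge(1-t)D. \tag{EC.2}$$

Let $M=1+t+h$, so that $1+h+t\gamma\cdot u=M-tY\ge0$. If $M\le2$, then (EC.1) gives

$$(M-tY)D\le\tfrac M2(2-tY)D\le MP.$$

If $M>2$ and $t<1$, then (EC.1) and (EC.2) give

$$(M-tY)D=(2-tY)D+(M-2)D\le\Big(2+\frac{M-2}{1-t}\Big)P=\frac{1-t+h}{1-t}\,P.$$

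In both cases the claim follows from (2). If $M>2$ and $t=1$, then $\alpha^*=0$ and the claim is immediate. □

Let $\mathcal K=\{(T,b):|b|\le T\}$. For $a=(T,b)$ and $a'=(T',b')$, put $\langle a,a'\rangle=TT'-t\,b\cdot b'$ and $Q(a)=\langle a,a\rangle$. When $t\le1$, this form is nonnegative on $\mathcal K\times\mathcal K$.

**Lemma EC.2 (Certificate).** *Let $0<t\le1$, $a,a'\in\mathcal K$ and $\theta\ge0$. Suppose $Q(a)>0$ and $\theta\langle a,a'\rangle\le Q(a)$. Then, for all $|\gamma|\le1$,*

$$T+t\gamma\cdot b\ \ge\ \theta\,\alpha^*(t,h)\,\big((1+h)T'+t\gamma\cdot b'\big).$$

*Proof.* The case $T'=0$ is immediate. Otherwise let $w=b/T$, $u=b'/T'$ and $D=1-t|w|^2>0$. The hypothesis says that $\theta T'(1-tw\cdot u)\le TD$. By Lemma EC.1,

$$\theta T'\alpha^*(1+h+t\gamma\cdot u)\,D\ \le\ (1+t\gamma\cdot w)\,\theta T'(1-tw\cdot u)\ \le\ (1+t\gamma\cdot w)\,TD.$$

Divide by $D$. □

**Proof of Theorem 2.** Every lottery has $a(p)=(T(p),b(p))\in\mathcal K$. By (1),

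$$T+t\gamma\cdot b\ \le\ V(p,\delta)\ \le\ (1+h)T+t\gamma\cdot b.$$

Let $a$ be the pair of the chosen solution, and suppose first that $Q(a)>0$. It then suffices to verify the hypothesis of Lemma EC.2 for every feasible $a'$, with $\theta=1$ in (a) and $\theta=1-1/K$ in (b).

(a) The feasible pairs form a convex set on which $a$ maximizes $Q$. Hence the derivative of $Q$ at $a$ in the direction $a'-a$ is nonpositive. This says that $\langle a,a'\rangle\le Q(a)$.

(b) Let $S$ be the cohort, $a_c=r_c(1,u_c)$ and $\sigma_c=\langle a,a_c\rangle\ge0$. Then $\sum_{i\in S}\sigma_i=Q(a)$. Choose $j\notin S$ with the largest $\sigma_j$. For each $i\in S$, exchange-optimality gives

$$0\ge Q(a-a_i+a_j)-Q(a)=2(\sigma_j-\sigma_i)+Q(a_i)+Q(a_j)-2\langle a_i,a_j\rangle.$$

Since $Q(a_i)$, $Q(a_j)$ and $\langle a_i,a_j\rangle$ are nonnegative, we obtain $\max\{\sigma_i,\sigma_j\}\le\sigma_i+\langle a_i,a_j\rangle$. Let $W=\sum_{i\in S}\max\{\sigma_i,\sigma_j\}$. Summing over $S$ and using $W\ge K\sigma_j$ yields

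$$W\le Q(a)+\sigma_j\le Q(a)+W/K.$$

For any cohort $S'$ of size at most $K$, pair the members of $S'\setminus S$ with distinct members of $S\setminus S'$. This shows that $\langle a,a'\rangle=\sum_{c\in S'}\sigma_c\le W$. Therefore $(1-1/K)\langle a,a'\rangle\le Q(a)$.

*The case $Q(a)=0$.* If $t<1$, then $Q\ge(1-t)T^2$, so this occurs only when every feasible targeting is empty. If $t=1$ and $h>0$, the claimed guarantee is zero. It remains to consider $t=1$ and $h=0$.

In (a), $Q$ then vanishes on the whole convex feasible set. Taking midpoints shows that all nonzero feasible pairs share one unit vector $w=b/T$. Thus $V=T(1+\gamma\cdot w)$, and the largest $T$ is optimal in every scenario.

In (b), the claimed guarantee is zero if $K=1$. If $K\ge2$, all members of $S$ share one unit vector $w$. Every non-member has $u=w$ as well, since otherwise a swap would make $Q$ positive. Tie-breaking then selects the $K$ largest rewards, which is again optimal in every scenario.

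(c) Take groups $(1,u^\circ)$ and $(1,-u^\circ)$, and select $n_+$ and $n_-$ patients from them. Under one of $\pm\gamma^\circ$, the effectiveness is $n_++n_--t|n_+-n_-|$. This is at most $K-t$, because either $n_++n_-\le K-1$ or $|n_+-n_-|\ge1$. In both scenarios $\mathrm{OPT}=K(1+t)$. □

**Proof of Remark 1.** Let $K=1$, let $y$ be a small real number, and take two patients with $u_\pm=\pm u^\circ$ and $r_\pm=1/(1\mp cy)$. Identify $b$ with its coordinate along $u^\circ$. By homogeneity, $T^2-cb^2$ is maximized by a lottery that uses the whole budget. Such lotteries lie on the line $T-cyb=1$, on which the objective is strictly concave with maximizer $T=1/(1-cy^2)$, $b=yT$. Under $\gamma^\circ$, the ratio of this lottery is at most

$$\frac{T(1+ty)}{r_+(1+t)}=\frac{(1+ty)(1-cy)}{(1-cy^2)(1+t)}=\frac{1+(t-c)y+O(y^2)}{1+t}.$$

If $c\ne t$, a small $y$ of suitable sign makes this less than $1/(1+t)$. □

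**Proof of Corollary 1.** We may assume $T>0$. Put $y=|b|/T$ and $\nu=(1+\sqrt{1-t})/2$. Since $4\nu(1-\nu)=t$, the quadratic $\nu ty^2-ty+1-\nu$ has zero discriminant and is nonnegative. Hence $\nu(1-ty^2)\le1-ty$. For a feasible pair $a'=T'(1,u)$, the inequality $\langle a,a'\rangle\le Q(a)$ now gives

$$\nu T'(1-ty|u|)\le\nu T(1-ty^2)\le T(1-ty).$$

Using $1-ty|u|\ge1-ty>0$, we get $\nu T'\le T$. Using $1-ty|u|\ge1-t|u|$, we get $\nu(T'-t|b'|)\le T-t|b|$. □

**Proof of Theorem 3.** By safety, the pairs $(T(p),\,t\,b(p))$ with $p\in\mathcal S$ form a compact convex subset of $\mathcal K$. The proof of Theorem 2(a), including the case $Q=0$, uses no other property of the feasible pairs. Apply it to this set with parameters $1$ and $0$ in place of $t$ and $h$. The objective becomes (4), and the guarantee is $\alpha^*(1,0)=1/2$.

For sharpness, take groups $(1,\pm u^\circ/t)$. Every targeting is safe. Under the scenarios $\pm\gamma^\circ$, the benchmark is $2K$ and each patient's average effect is 1. No lottery therefore exceeds $1/2$.

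Finally, take groups $(1,0)$ and $(\bar r,u^\circ/t)$ with $\bar r\ge1$. Again every targeting is safe. The second group contributes zero to the robust objective, so the robust model selects the first. Under $\gamma^\circ$ its ratio is $1/(2\bar r)$, which tends to zero as $\bar r\to\infty$. □

**Proof of Theorem 4.** (a) The upper bound is Theorem 1. For the lower bound, let $\alpha=\rho+(1-\rho)/(G+1)$. By compactness of $\operatorname{conv}\mathcal Z$, it suffices to find a lottery with $V(p,\delta^i)\ge\alpha\,\mathrm{OPT}(\delta^i)$ for any finite list of scenarios $\delta^i$, with coefficients $\gamma^i$. Since $V\ge0$, we may discard scenarios with $\mathrm{OPT}=0$.

Let $z^i$ be optimal for $\delta^i$, with pair $T_i(1,w^i)$. Put $s_{ij}=1+t\gamma^i\cdot w^j\in[1-t,1+t]$. Then $V(z^j,\delta^i)=T_js_{ij}$ and $s_{ii}>0$. By the minimax theorem and continuity, it is enough to show, for all weights $\pi_i>0$, that

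$$L:=\max_j\sum_i\pi_iT_js_{ij}\ \ge\ \alpha\sum_i\pi_iT_is_{ii}. \tag{EC.3}$$

Scale the weights so that the numbers $q_i=\pi_is_{ii}$ sum to 1. Define

$$N_{ij}=\frac{s_{ij}/s_{ii}-\rho}{1-\rho}\ge0,\qquad n_j=\sum_iq_iN_{ij}.$$

We have $N_{jj}=1$, so $n_j>0$. Each row of $N$ is an affine function of $w^j$, so $\operatorname{rank}N\le G+1$. The matrix with entries $q_iN_{ij}/n_j$ is column-stochastic and has the same rank. It has at most $G+1$ nonzero eigenvalues, counted with multiplicity, each of modulus at most 1. Its trace therefore satisfies $\sum_jq_j/n_j\le G+1$.

The definition of $L$ gives $T_j\big(\rho+(1-\rho)n_j\big)\le L$. Equivalently, $T_j\le Lf(1/n_j)$, where $f(x)=x/(\rho x+1-\rho)$ is concave and increasing. By Jensen's inequality,

$$\sum_jq_jT_j\le L\,f\Big(\sum_jq_j/n_j\Big)\le L\,f(G+1)=L/\alpha.$$

This is (EC.3).

(b) Let $e_i$ be the coordinate vectors and $\mathbf 1$ the all-ones vector. For the $\ell_\infty$ norm, take $\gamma^i=2e_i-\mathbf 1$ and $u^j=e_j$ for $1\le i,j\le G$. For the $\ell_1$ norm, interchange the two families. In both cases $\gamma^i\cdot u^j$ equals $1$ if $i=j$ and $-1$ otherwise.

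With groups $(1,u^j)$, every scenario has $\mathrm{OPT}=K(1+t)$. Each patient's average effect is $[1+t+(G-1)(1-t)]/G$. The averaging principle gives the bound.

(c) The lower bound is (a) with $\rho=0$. For the upper bound, let $B$ be the unit ball of $\|\cdot\|$, which is a polytope. Choose faces

$$\emptyset=F_{-1}\subset F_0\subset\dots\subset F_G=B,\qquad\dim F_i=i,$$

and points $\gamma^i\in F_i\setminus F_{i-1}$ for $0\le i\le G$. Every proper face of a polytope is exposed, and $0$ is interior to $B$. Hence, for $1\le j\le G$, there is $u^j$ with $\|u^j\|_*=1$ such that $1+\gamma\cdot u^j$ vanishes on $B$ exactly when $\gamma\in F_{j-1}$. Put $u^0=0$.

The numbers $s_{ij}=1+\gamma^i\cdot u^j\in[0,2]$ satisfy $s_{jj}>0$, and $s_{ij}=0$ for $i<j$. Take groups $(r_j,u^j)$ with $r_j=\varepsilon^{-j}/s_{jj}$, and weights $\pi_i=\varepsilon^i$. Then $\pi_ir_js_{ij}$ equals $1$ for $i=j$, equals $0$ for $i<j$, and is $O(\varepsilon)$ for $i>j$. The averaging principle gives $A(1,0)\le(1+O(\varepsilon))/(G+1)$. Let $\varepsilon\to0$.

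(d) Sufficiency is Theorem 2(a). For necessity we may assume $G\ge2$, since every norm on $\mathbb R$ is ellipsoidal. We use the following result of Jerónimo-Castro and McAllister (2013): *a closed pointed convex cone in a finite-dimensional real vector space is a cone over an ellipsoid if and only if each of its bounded sections by an affine hyperplane is centrally symmetric.*

Suppose $A(1,0)=1/2$, and let

$$\mathcal K=\{(T,b):\|b\|_*\le T\}=\{(T,b):T+\gamma\cdot b\ge0\text{ for all }\|\gamma\|\le1\}.$$

A bounded section through the origin is a single point. Consider any other nonempty bounded section $H=\mathcal K\cap\{\ell=1\}$, where $\ell$ is linear. Choose increasing finite sets $H_n\subset H$ with dense union. Regard each $(T,b)\in H_n$ as a patient with $r=T$ and $u=b/T$, and let $K=1$.

Some lottery guarantees $1/2$ on this instance. By the second description of $\mathcal K$, its pair $a_n\in\operatorname{conv}(H\cup\{0\})$ satisfies $2a_n-a\in\mathcal K$ for all $a\in H_n$. A subsequence of $(a_n)$ converges to $\theta a^\circ$ for some $a^\circ\in H$ and $\theta\in[0,1]$. Since $\mathcal K$ is closed, $2\theta a^\circ-a\in\mathcal K$ for every $a\in H$. Adding $2(1-\theta)a^\circ$ shows that $2a^\circ-a\in\mathcal K$. Moreover $\ell(2a^\circ-a)=1$, so $H$ is symmetric about $a^\circ$.

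By the cited result, $\mathcal K$ is a cone over an ellipsoid. Its bounded section at $T=1$, which is the unit ball of $\|\cdot\|_*$, is then an ellipsoid. Hence $\|\cdot\|$ is ellipsoidal. □
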